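\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Multiscale Sampling for Decentralized Spectral Clustering with a Nearly Linear Number of Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a network can sparsify and cluster itself spectrally with a number of messages nearly linear in the number of its nodes, however many links it has and however slowly it mixes. The network is connected, reliable and synchronous, with polynomially bounded integer link weights. Each of its $n$ nodes knows $n$ and the identifiers of its neighbors, and a message carries $O(\log n)$ bits over one link. With high probability, $\epsilon^{-2}n\log^{O(1)}n$ messages and rounds suffice to construct a $(1\pm\epsilon)$ spectral sparsifier. For fixed accuracy, $n\log^{O(1)}n$ messages also suffice to approximate a Fiedler vector, to solve a Laplacian system, and to build nested partitions into connected clusters. Up to logarithmic factors, level $j$ of this hierarchy cuts at most a $2^{-j/2}$ fraction of the link weight, and every eigenvector with eigenvalue well below $2^{-j}$ is close in mean square to being constant on its clusters. This answers, up to polylogarithmic factors, a question that Tsianos and Rabbat raised in connection with multiscale gossip.
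\end{abstract}

\section{Introduction}
Networks of battery-powered devices often have to organize themselves before they can process data. A hierarchy of clusters is a natural form of organization, since it lets nodes summarize their measurements locally and pass on only the summaries. Every transmission costs energy, so the hierarchy is useful only if it is cheap to build.

Distributed averaging illustrates the benefit. Gossip between neighbors needs almost quadratically many messages on random geometric graphs~\cite{boyd}. The multiscale gossip algorithm of Tsianos and Rabbat~\cite{tr} makes the cost nearly linear by recursively dividing the unit square. Their partition follows the coordinates of the nodes and ignores the links. They report encouraging simulations with hierarchical spectral clustering in its place, and leave open whether spectral clustering can be decentralized at linear message cost.

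There are two obstacles. The first is slow mixing: methods that repeatedly apply the graph Laplacian need polynomially many iterations on grids and paths. The second is density: applying the Laplacian even once uses every link, and there may be $\Theta(n^2)$ of them. Both obstacles can occur in one network. Sampling links according to effective resistance would remove the second~\cite{ss}, but computing resistances is itself a spectral problem on the full graph.

We resolve this circularity with a procedure that we call \emph{multiscale sampling}. Representatives elect themselves at each of $O(\log n)$ scales. Each is surrounded by a connected cell that carries a smooth bump function, and every node lies in few cells. A small token travels around each cell and returns with a few links, drawn in proportion to the squared change of the bump across them. No message crosses a link in order to make it eligible. We prove that the cells together draw every link at least as often as its effective resistance requires. The sampled links are then used to build the cells for the next scale.

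The central result is that $n\log^{O(1)}n$ single-link messages suffice to construct a constant-accuracy spectral sparsifier of any connected network in the model stated in the abstract. We know of no earlier bound of this order. The same cells then yield a hierarchical clustering with a guarantee at every level in terms of the original graph. Its cost does not depend on the number of clusters, and no eigenvalue gap is assumed. The logarithmic factors are large, and we do not obtain a strictly linear bound.

Section~\ref{sec:back} fixes the model and reviews earlier work. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:res} states the results, and Section~\ref{sec:an} proves them. Sections~\ref{sec:prac} and~\ref{sec:disc} take up practical matters and open questions.

\section{Background and Problem Definition}\label{sec:back}
As in~\cite{tr}, cost is the number of single-hop messages. The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes and integer weights $1\le w_e\le n^{O(1)}$. In each synchronous round, a link can reliably carry one message of $O(\log n)$ bits in each direction. Sending the same data to ten neighbors counts as ten messages. Nodes have distinct $O(\log n)$-bit identifiers and private random bits. A node knows $n$, the bounds on weights and identifiers, the identifiers of its neighbors, and the weights of its links. This is the $\mathrm{KT}_1$ CONGEST model. We also bound the number of rounds, since otherwise data could be encoded in the timing of messages. The symbol $\tO$ hides powers of $\log n$, and \emph{with high probability} means with probability at least $1-n^{-c}$ for any prescribed constant $c$.

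For a link $e=\{x,y\}$, where $x$ has the smaller identifier, put $b_e=\one_x-\one_y$ and $\nabla_e f=f(x)-f(y)$. The Laplacian is $L=\sum_e w_eb_eb_e^T$, and $L^+$ is its pseudoinverse. Let $d_x$ be the weighted degree of $x$, $D=\mathrm{diag}(d_x)$ and $\vol=\sum_xd_x$. The eigenvalues of $Lu=\lambda Du$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. If $\sum_xd_xu(x)=0$, then $u^TDu\le\vol\,(\max u-\min u)^2\le n\,\vol\,u^TLu$. Hence $\lambda_2\ge1/(n\,\vol)$.

A reweighted subgraph $H$ of $G$ is \emph{known} if its weights have $O(\log n)$ bits and both endpoints of each of its links know that link and its weight. It is an \emph{$\epsilon$-sparsifier}~\cite{st} if its Laplacian $M$ satisfies $(1-\epsilon)L\preceq M\preceq(1+\epsilon)L$.

We judge a partition $\cC$ of $V$ by two quantities. One is $\cut(\cC)$, the weight of the links of $G$ between different clusters. The other is the within-cluster variance
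\[
\Var_{\cC}(u)=\sum_{C\in\cC}\min_{t\in\mathbb{R}}\sum_{x\in C}d_x(u(x)-t)^2 .
\]
Summed over the lowest eigenvectors, this is the weighted $k$-means objective of spectral clustering. Dividing a grid into squares of side $r$ cuts an $O(1/r)$ fraction of the links and gives $\Var_{\cC}(u)=O(r^2)\,u^TLu$ for all $u$. We seek nested partitions with these two properties on an arbitrary graph. Up to logarithmic factors, their existence follows from conductance-based decompositions~\cite{kvv,st}. The issue is the cost of finding them.

Decentralized spectral methods have been based on orthogonal iteration~\cite{km}, wave propagation~\cite{sahai} and diffusion~\cite{sz}. Their guarantees depend on the mixing time or on a gap assumption. The distributed Laplacian solvers of~\cite{forster,anag} avoid this dependence and are optimal in rounds up to a factor $n^{o(1)}$. Like the distributed sparsifier of~\cite{kx}, however, they communicate over all links.

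King, Kutten and Thorup~\cite{kkt} showed that a minimum spanning tree can be built with $\tO(n)$ messages in our model; see~\cite{gp,ikm} for tradeoffs with time. The underlying idea, also used in~\cite{agm}, is to add incidence vectors over a cluster so that internal links cancel. This exposes cuts, but preserving cuts does not preserve eigenvalues. Spectral sparsifiers can be recovered from small sketches of the incidence vectors~\cite{klmms,kap20}. Those decoders are centralized, and bringing $n$ sketches to one node can take $\Omega(n^2)$ hops.

We borrow several ideas. Sampling by effective resistance is from~\cite{ss}, and gradually removing a regularizer while resampling is from~\cite{lmp,klmms}. Our sum of bumps over all scales is an additive multilevel preconditioner in the style of~\cite{bpx}. The cells are level sets of personalized PageRank vectors, as used for clustering in~\cite{acl}. We find them by random scaling, as in~\cite{ako}, followed by a count-min sketch~\cite{cm}. The step that makes the cost independent of $|E|$ is to weight the incidence vectors by these bumps, so that every sketch is decoded inside the cell that produced it.

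\section{Multiscale Sampling}\label{sec:alg}
Let $\ell=\lceil c_0\log_2n\rceil$. The constant $c_0$ is chosen so that $2^\ell\ge(n\,\vol)^4$, $\ell$ exceeds a large absolute constant, and the failure probabilities below are as small as prescribed. Set
\[
K=\ell-1,\quad \mu_j=2^{-j},\quad s=192\ell^2,\quad \omega=8s\ell,\quad
\delta=\frac1{224s},\quad Q=\frac{4s\ell}{\delta},\quad \zeta=2^{-\ell}.
\]
Levels run from $0$ (finest) to $K$ (coarsest), and $\mu_K\le\lambda_2$. Every step is allotted a fixed number of rounds, so the nodes need not detect termination.

\subsection{Building the cells}
Let $H$ be a known subgraph, possibly disconnected, with Laplacian $M\preceq4D$. The matrix $D$ always refers to $G$. Put
\[
B_j=M+\mu_jD,\qquad \Psi(t)=\min\{1,\max\{0,t-1\}\}.
\]
Algorithm~\ref{alg:cover} assigns a cell $S_a$ and a bump $\hat\phi_a$ to each candidate $a$. The node $\alpha(a)$ that created $a$ is its representative.

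\begin{algorithm}
\caption{Cover$(H,k)$}\label{alg:cover}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,k$}
\STATE Each node $\alpha$ creates $s$ candidates of level $j$. Each candidate $a$ independently draws a rank $i\ge1$ with probability $2^{-i}$. It withdraws if $i>\ell$, and otherwise gets the charge $q_a=2^i\mu_jd_\alpha$.
\STATE Each remaining candidate draws independent uniform colors $\kappa_1(a),\dots,\kappa_\ell(a)\in\{1,\dots,Q\}$.
\STATE For each $r\le\ell$ and $\kappa\le Q$, let $f_{r,\kappa}=B_j^{-1}\sum q_a\one_{\alpha(a)}$, summed over the level-$j$ candidates with $\kappa_r(a)=\kappa$. Use~\eqref{eq:iter} to compute $\hat f_{r,\kappa}$, with entries in $\zeta\mathbb{Z}$, such that $f_{r,\kappa}\le\hat f_{r,\kappa}\le f_{r,\kappa}+3\zeta$.
\STATE Let $\hat g_a=\min_r\hat f_{r,\kappa_r(a)}$. Let $S_a$ be the component in $H$ of $\{\hat g_a>1\}$ that contains $\alpha(a)$, or $\emptyset$ if there is none. Let $\hat\phi_a$ equal $\Psi(\hat g_a)$ on $S_a$ and zero elsewhere.
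\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 4 is carried out by flooding from the representative. An invitation contains the label and colors of $a$, from which its recipient $x$ evaluates $\hat g_a(x)$. If the value exceeds one, $x$ joins, acknowledges one inviter as its parent, and invites its neighbors in $H$. This gives each cell a spanning tree.

The cells of levels at most $k$ define the matrix
\[
F_k=\sum_{a:\ \mathrm{level}(a)\le k}\hat\phi_a\hat\phi_a^T/q_a .
\]
Multiplying by $F_k$ takes one pass up and one pass down each tree. In Line 3, a system $B_jf=b$ is solved with the cells already built, by starting from zero and repeating
\begin{equation}\label{eq:iter}
f\leftarrow f+\frac1{4\omega}F_{j-1}(b-B_jf)
\end{equation}
$O(\ell^3)$ times. For $j=0$ we use $D^{-1}/5$ in place of $F_{j-1}/(4\omega)$.

\subsection{Drawing links}
We use two published streaming algorithms.

\begin{fact}\label{fact:stream}
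Let a vector $v$ of dimension $n^{O(1)}$ be presented as $n^{O(1)}$ additive integer updates of absolute value $n^{O(1)}$. The following can be done in one pass, with random seeds counted in the memory.
\begin{enumerate}
\item With $\tO(\epsilon^{-2})$ bits, estimate $\|v\|^2$ within a factor $1\pm\epsilon/10$, with probability at least $1-2^{-\ell}$~\cite{ams}.
\item With $\tO(1)$ bits, if $v\ne0$, return each coordinate $e$ with probability $v(e)^2/\|v\|^2\pm2^{-\ell}$~\cite{jw}.
\end{enumerate}
\end{fact}

For a cell $S_a$, define a vector indexed by unordered pairs of identifiers by
\[
v_a(e)=\lceil\sqrt{w_e}\,\rceil\,\nabla_e\hat\phi_a\quad(e\in E),
\]
with zeros at all other pairs. This vector involves all links of $G$, although the bump was computed in $H$. It is a sum of contributions from the nodes of $S_a$: node $x$ adds $\pm\lceil\sqrt{w_{xy}}\,\rceil\hat\phi_a(x)$ to coordinate $\{x,y\}$ for each neighbor $y$, with the sign given by the order of the identifiers. After division by $\zeta$ these updates are integers. A streaming algorithm can therefore be run on $v_a$ by passing its memory, as a token, around the tree of $S_a$.

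The procedure Draw$(\epsilon)$ has three steps. Let $N=\lceil720/\epsilon^2\rceil$.
\begin{enumerate}
\item The representative of each nonempty cell obtains an estimate $R_a$ of $\|v_a\|^2$. If $R_a>0$, it also obtains $N$ samples from $v_a$. All runs use independent randomness. It announces the results to its cell.
\item A node of the cell that finds one of its links among the samples notifies the other endpoint. Other samples are ignored. The two endpoints of a drawn link $e$ exchange the triples $(a,\hat\phi_a(x),R_a)$ for their cells and compute $\hat\rho_e=\sum_{a:R_a>0}v_a(e)^2/R_a$.
\item Each draw of $e$ adds $w_e/(N\hat\rho_e)$, rounded within a factor $1\pm\epsilon/10$, to the weight of $e$ in the output subgraph.
\end{enumerate}
Algorithm~\ref{alg:sparse} alternates between building cells and drawing links.

\begin{algorithm}
\caption{MultiscaleSampling$(\epsilon)$}\label{alg:sparse}
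\begin{algorithmic}[1]
\STATE Let $H_0$ have no links.
\FOR{$k=0,\dots,K-1$}
\STATE Run Cover$(H_k,k)$ with fresh randomness, and let $H_{k+1}$ be the output of Draw$(1/2)$.
\ENDFOR
\STATE Run Cover$(H_K,K)$ with fresh randomness, and return the output of Draw$(\epsilon)$.
\end{algorithmic}
\end{algorithm}

\subsection{Forming the hierarchy}\label{sec:hier}
Let $H$ be a $\frac12$-sparsifier, and run Cover$(H,K)$. Each representative picks a uniform threshold $\theta_a\in\{0,\zeta,\dots,1-\zeta\}$ and announces it to its cell. Call $\{\hat\phi_a>\theta_a\}$ the \emph{core} of $a$. Neighbors in $H$ exchange their lists of cores. Let $E_j$ consist of the links of $H$ that have exactly one endpoint in some core of level $j$.

Perform $\ell$ independent runs of this procedure on the same $H$. For each $j$, keep the set $E_j$ of least weight in $H$, as measured over a spanning tree. The partition $\cC_j$ consists of the components of $H$ after $E_j\cup\dots\cup E_K$ is removed. The spanning tree and the components are found by running the algorithm of~\cite{ghs} on subgraphs of $H$. On a graph with $m$ links it takes $O(m+n\log n)$ messages and $O(n\log n)$ rounds.

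\section{Main Results}\label{sec:res}
The theorems hold for every connected network in the model of Section~\ref{sec:back}.

\begin{thm}\label{thm:sparse}
Let $0<\epsilon\le1/2$. With high probability, the network constructs a known $\epsilon$-sparsifier with $O(\epsilon^{-2}n\log^3n)$ links, using $\tO(n/\epsilon^2)$ messages and rounds.
\end{thm}

For fixed $\epsilon$, almost all links of a large dense network thus never carry a message.

\begin{thm}\label{thm:hier}
With high probability, using $\tO(n)$ messages and rounds, the network constructs partitions $\cC_0,\dots,\cC_K$ into connected clusters, where $K=O(\log n)$, $\cC_j$ refines $\cC_{j+1}$, and $\cC_K=\{V\}$. Each node learns the label of its cluster at each level. For every $j$,
\begin{align}
\cut(\cC_j)&\le O(2^{-j/2}\log^{5/2}n)\,\vol,\label{eq:cut}\\
\Var_{\cC_j}(u)&\le O(2^j\log n)\,u^TLu\qquad\text{for all }u\in\mathbb{R}^V.\label{eq:var}
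\end{align}
\end{thm}

Inequality~\eqref{eq:var} holds for all signals at once. If $u$ is any combination of eigenvectors with eigenvalues at most $\lambda$, then replacing $u$ by its cluster averages gives relative squared error $O(2^j\lambda\log n)$ in the $D$-norm. There may be polynomially many such eigenvectors, and none of them is computed. Taking $u=\one_S$ shows that every set $S$ with boundary weight $\beta$ differs from a union of level-$j$ clusters in nodes of total degree $O(2^j\beta\log n)$.

\begin{thm}\label{thm:solve}
Let $1/n\le\epsilon\le1/2$. With high probability, each of the following is computed in $\tO(n/\epsilon^2)$ rounds, every node learning its own entry.
\begin{enumerate}
\item Given integers $b(x)$ of size $n^{O(1)}$ that sum to zero, a vector $f$ with $\|f-L^+b\|_L\le\epsilon\|L^+b\|_L$, where $\|f\|_L^2=f^TLf$. This takes $\tO(n/\epsilon^2)$ messages.
\item An approximate Fiedler vector, that is, a vector $u\ne0$ with $\sum_xd_xu(x)=0$ and $u^TLu\le(1+\epsilon)\lambda_2u^TDu$. This takes $\tO(n/\epsilon^3)$ messages.
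\end{enumerate}
\end{thm}

\section{Analysis}\label{sec:an}
We use the matrix Chernoff bound~\cite[Theorem 1.1]{tropp} in the following form. The second part follows from the usual statement by adding deterministic summands until the mean is $pI$.

\begin{fact}\label{fact:chernoff}
Let $X$ be a sum of independent random matrices $0\preceq X_i\preceq rI$ of dimension at most $n$, and let $0\le t\le1$. If $\E X\succeq pI$, then $\Pr(\lambda_{\min}(X)\le(1-t)p)\le ne^{-t^2p/(2r)}$. If $\E X\preceq pI$, then $\Pr(\|X-\E X\|\ge tp)\le2ne^{-t^2p/(3r)}$.
\end{fact}

\subsection{Properties of the cells}
Fix a known subgraph $H$ with $m$ links and Laplacian $M\preceq4D$, and write $\En_j(f)=f^TB_jf$. Add a ground node at which all functions vanish, and join it to each $x$ by a link of weight $\mu_jd_x$. Then $\En_j(f)=\sum_e\tilde w_e(\nabla_ef)^2$, where $\tilde w$ denotes the weights of this extended graph.

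The matrix $P_j=\mu_jB_j^{-1}D$ is nonnegative, its rows sum to one, and $DP_j$ is symmetric. Let $h_{j,\alpha}$ be its column $\alpha$. A candidate $a$ with level $j$, rank $i$ and representative $\alpha$ has the \emph{potential} and \emph{ideal bump}
\[
g_a=2^ih_{j,\alpha}=q_aB_j^{-1}\one_\alpha,\qquad\phi_a=\Psi(g_a).
\]
Withdrawn candidates contribute zero to all expressions. Summing over the rank gives
\begin{equation}\label{eq:rank}
\Pr\big(g_a(x)\ge\tfrac12\big)\le4h_{j,\alpha}(x),\qquad
\E g_a(x)=\ell h_{j,\alpha}(x),\qquad \E q_a=\ell\mu_jd_\alpha .
\end{equation}

\begin{prop}\label{prop:cover}
With high probability, Cover$(H,k)$ uses $O(\ell^{10}(m+\omega n))$ messages and $\tO(n)$ rounds, and the following hold for every $j\le k$.
\begin{enumerate}
\item For each candidate of level $j$, $S_a\subseteq\{g_a\ge\frac12\}$, and $\hat\phi_a=1$ on $\{g_a\ge2\}$. Each node lies in at most $8s$ cells of level $j$.
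\item $\En_j(\hat\phi_a)\le2q_a$ for each candidate of level $j$.
\item $\ell B_j^{-1}\preceq F_j\preceq4\omega B_j^{-1}$.
\end{enumerate}
\end{prop}

The proof uses four lemmas.

\begin{lem}\label{lem:flux}
Suppose $B_jg=q\one_\alpha$ with $q>0$. If $\Phi$ is Lipschitz and $\Phi(0)=0$, then $\En_j(\Phi(g))\le q\int_0^\infty\Phi'(t)^2dt$. Moreover, the set $\{g>1\}$, if nonempty, is connected in $H$ and contains $\alpha$.
\end{lem}
\begin{proof}
Let $\Theta(t)=\int_0^t(\Phi')^2$. By Cauchy--Schwarz, $(\nabla_e\Phi(g))^2\le\nabla_eg\,\nabla_e\Theta(g)$. Summing over links gives $\En_j(\Phi(g))\le\Theta(g)^TB_jg=q\,\Theta(g(\alpha))$. At a node $x$ that maximizes $g$ on a component of $\{g>1\}$, we have $(B_jg)(x)\ge\mu_jd_xg(x)>0$, so $x=\alpha$.
\end{proof}

\begin{lem}\label{lem:overlap}
If each node lies in the supports of at most $\omega$ of the functions $f_a$, and $\En_k(f_a)\le\beta$ for all $a$, then $\sum_af_af_a^T\preceq2\omega\beta B_k^{-1}$.
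\end{lem}
\begin{proof}
At most $2\omega$ of the functions change across any link. Thus $\En_k(\sum_at_af_a)\le2\omega\beta\sum_at_a^2$. The matrix with columns $B_k^{1/2}f_a$ therefore has squared norm at most $2\omega\beta$, and so does its transpose.
\end{proof}

\begin{lem}\label{lem:ideal}
Let $F_k^*=\sum_{\mathrm{level}(a)\le k}\phi_a\phi_a^T/q_a$. With probability at least $1-ne^{-\ell}$, $F_k^*\succeq4\ell B_k^{-1}$.
\end{lem}
\begin{proof}
For $0\le\lambda\le4$ we have $(\lambda+\mu_{j+1})^{-1}-(\lambda+\mu_j)^{-1}\le\mu_j(\lambda+\mu_j)^{-2}$ and $(\lambda+1)^{-1}\le5(\lambda+1)^{-2}$. Telescoping, and applying the result to the eigenvalues of $D^{-1/2}MD^{-1/2}$, gives
\begin{equation}\label{eq:tele}
B_k^{-1}\preceq6\sum_{j\le k}\mu_jB_j^{-1}DB_j^{-1}
=6\sum_{j\le k}\sum_\alpha\frac{h_{j,\alpha}h_{j,\alpha}^T}{\mu_jd_\alpha}.
\end{equation}
The entries of $h=h_{j,\alpha}$ lie in $[0,1]$, so slicing at dyadic heights gives
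\[
h=h'+h'',\qquad h'=\sum_{i=1}^{\ell}2^{-i}\Psi(2^ih),\qquad h''=\min\{h,2^{-\ell}\}.
\]
For any one level-$j$ candidate $a$ at $\alpha$, Cauchy--Schwarz yields
\[
\frac{h'h'^T}{\mu_jd_\alpha}\preceq\ell\sum_{i=1}^{\ell}2^{-i}\,\frac{\Psi(2^ih)\Psi(2^ih)^T}{2^i\mu_jd_\alpha}
=\ell\,\E\frac{\phi_a\phi_a^T}{q_a}.
\]
Every vector satisfies $ff^T\preceq\En_k(f)B_k^{-1}$, and $\En_k\le\En_j$ for $j\le k$. Lemma~\ref{lem:flux} therefore gives
\[
\frac{h''h''^T}{\mu_jd_\alpha}\preceq2^{-\ell}B_k^{-1},\qquad \frac{\phi_a\phi_a^T}{q_a}\preceq B_k^{-1}.
\]
Substituting $hh^T\preceq2h'h'^T+2h''h''^T$ in~\eqref{eq:tele}, we obtain
\[
B_k^{-1}\preceq\frac{12\ell}{s}\E F_k^*+12n\ell2^{-\ell}B_k^{-1}.
\]
The last coefficient is at most $\frac12$, so $\E F_k^*\succeq8\ell B_k^{-1}$. Apply Fact~\ref{fact:chernoff} to $B_k^{1/2}F_k^*B_k^{1/2}$ with $r=1$, $p=8\ell$ and $t=\frac12$.
\end{proof}

Candidates that share a color disturb each other's potentials. An arbitrary disturbance of height $\delta$ could have very large energy. The next lemma, proved in the appendix, shows that a superharmonic one is harmless.

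\begin{lem}\label{lem:noise}
Suppose $B_jg=q\one_\alpha$ with $q>0$, and that $0\le\nu\le\delta\le\frac12$ and $B_j\nu\ge0$ entrywise. Then $\En_j(\Psi(g+\nu)-\Psi(g))\le6\delta q$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
\emph{Random events.} Since $\sum_\alpha h_{j,\alpha}(x)=1$, equation~\eqref{eq:rank} and the scalar Chernoff bound show that, with high probability, at every node and every level,
\begin{equation}\label{eq:load}
\#\{a:g_a(x)\ge\tfrac12\}\le8s,\qquad\sum_a\min\{1,g_a(x)\}\le2s\ell .
\end{equation}
Fix ranks for which~\eqref{eq:load} and Lemma~\ref{lem:ideal} hold at all levels.

For a candidate $a$ of level $j$, the function $\nu_{a,r}=f_{r,\kappa_r(a)}-g_a$ is the sum of the other level-$j$ potentials with the same $r$th color. Cap each of its terms at one. At a given node, the capped sum has mean at most $2s\ell/Q=\delta/2$. With probability at least $\frac12$ it is below $\delta$, and then no cap is active. Thus $\nu_a=\min_r\nu_{a,r}$ exceeds $\delta$ at a given node with probability at most $2^{-\ell}$. By a union bound we may assume that $0\le\nu_a\le\delta$ everywhere, for all $a$.

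If $r$ attains the minimum at $x$, then $(B_j\nu_a)(x)\ge(B_j\nu_{a,r})(x)\ge0$, because the off-diagonal entries of $B_j$ are nonpositive. So Lemma~\ref{lem:noise} applies to $\nu_a$. The rest of the proof is a deterministic induction on $j$.

\emph{Accuracy of Line 3.} For $j=0$ we have $D\preceq B_0\preceq5D$. For $j\ge1$, part 3 at level $j-1$ gives $\frac\ell2B_j^{-1}\preceq F_{j-1}\preceq4\omega B_j^{-1}$. In both cases a step of~\eqref{eq:iter} multiplies the $B_j$-norm of the error by at most $1-\ell/(8\omega)$. All data are polynomially bounded, and $B_j\succeq2^{-\ell}I$. With $O(\log n)$-bit arithmetic, the rounding error of a step can be made smaller than any fixed inverse power of $n$. By contraction, the accumulated rounding error is at most $8\omega/\ell$ times as large. Hence $O(\ell^3)$ steps give entrywise error at most $\zeta$. Rounding up to $\zeta\mathbb{Z}$ and adding $\zeta$ produces $\hat f_{r,\kappa}$. Consequently,
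\[
g_a+\nu_a\le\hat g_a\le g_a+\nu_a+3\zeta .
\]

\emph{Parts 1 and 2.} By the last display and Lemma~\ref{lem:flux},
\[
\{g_a>1\}\subseteq S_a\subseteq\{g_a\ge\tfrac12\}.
\]
Together with~\eqref{eq:load} and $\hat g_a\ge g_a$, this proves part 1.

The function $\Psi(g_a+\nu_a)-\phi_a$ is supported in $\{\hat g_a>1\}$. Its energy is the sum of its energies on the components of this set, so its restriction to $S_a$ has energy at most $6\delta q_a$. That restriction differs from $\hat\phi_a-\phi_a$ by at most $3\zeta$ at each node. As $B_j\preceq5D$, the difference has energy at most $45\zeta^2\vol\le\delta\mu_K\le\delta q_a$. Therefore
\begin{equation}\label{eq:pert}
\En_j(\hat\phi_a-\phi_a)\le14\delta q_a .
\end{equation}
Lemma~\ref{lem:flux} gives $\En_j(\phi_a)\le q_a$, so $\En_j(\hat\phi_a)\le(1+\sqrt{14\delta})^2q_a\le2q_a$.

\emph{Part 3.} The upper bound follows from parts 1 and 2 and Lemma~\ref{lem:overlap}. Let $Z$ and $\hat Z$ have the columns $\phi_a/\sqrt{q_a}$ and $\hat\phi_a/\sqrt{q_a}$, over the levels up to $j$. By~\eqref{eq:pert} and Lemma~\ref{lem:overlap},
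\[
(\hat Z-Z)(\hat Z-Z)^T\preceq28\omega\delta B_j^{-1}=\ell B_j^{-1}.
\]
With Lemma~\ref{lem:ideal}, this gives $\|\hat Z^Tb\|\ge(2\sqrt\ell-\sqrt\ell)(b^TB_j^{-1}b)^{1/2}$ for every $b$, which is the lower bound.

\emph{Cost.} There are at most $\ell$ levels, with $\ell Q=O(\ell^6)$ systems per level and $O(\ell^3)$ steps per system. A step takes $O(m+\omega n)$ messages. It takes $O(\omega n)$ rounds, since a link belongs to at most $\omega$ trees. Flooding sends at most $2\omega$ invitations over each link, each consisting of $O(\ell)$ messages, and takes $\tO(n)$ rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
If $\epsilon<1/n$, the graph $G$ itself will do, so assume $\epsilon\ge1/n$. Put $A_k=L+\mu_kD$ for $k\le K$, and $A_{K+1}=L$. The following lemma describes one stage of Algorithm~\ref{alg:sparse}.

\begin{lem}\label{lem:stage}
Let $k\le K$ and $1/n\le\epsilon\le1/2$. Suppose that a known subgraph $H$ satisfies
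\begin{equation}\label{eq:inv}
\tfrac13A_k\preceq M+\mu_kD\preceq\tfrac32A_k .
\end{equation}
With high probability, Cover$(H,k)$ followed by Draw$(\epsilon)$ produces a known subgraph with at most $N\omega n$ links whose Laplacian $M'$ satisfies
\[
-\epsilon A_{k+1}\preceq M'-L\preceq\epsilon A_{k+1},
\]
and the call to Draw takes $\tO(n/\epsilon^2)$ messages and rounds.
\end{lem}
\begin{proof}
By~\eqref{eq:inv}, $M\preceq\frac32L+\frac12D\preceq4D$, so Proposition~\ref{prop:cover} applies. Condition on the cover, on its stated properties, and on accurate values of all estimates $R_a$. There are at most $\omega n$ nonempty cells. Write $A=A_{k+1}$ and
\[
\tau_e=w_eb_e^TA^+b_e,\qquad\rho_e=\sum_{a:v_a\ne0}\frac{v_a(e)^2}{\|v_a\|^2}.
\]

\emph{Every link is drawn often enough.} We have $b_e^TA^+b_e\le2b_e^TA_k^{-1}b_e$. For $k<K$ this holds because $A\succeq A_k/2$. For $k=K$ it holds because $b_e\perp\one$ and $\mu_K\le\lambda_2$. By the upper bound in~\eqref{eq:inv} and part 3 of the proposition,
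\[
\tau_e\le3w_eb_e^TB_k^{-1}b_e\le\frac3\ell\sum_a\frac{w_e(\nabla_e\hat\phi_a)^2}{q_a}\le\frac3\ell\sum_a\frac{v_a(e)^2}{q_a}.
\]
The lower bound in~\eqref{eq:inv} and part 2 show that the bumps also have small energy in $G$:
\[
\|v_a\|^2\le4\hat\phi_a^TL\hat\phi_a\le12\En_k(\hat\phi_a)\le24q_a .
\]
Combining the two displays gives
\begin{equation}\label{eq:rho}
\rho_e\ge\ell\tau_e/72\qquad\text{for every link }e\text{ of }G.
\end{equation}

\emph{The weights are nearly unbiased.} For an endpoint $x$ of $e$, Cauchy--Schwarz gives $1=(b_e^T\one_x)^2\le(b_e^TA^+b_e)A_{xx}$. Hence $\tau_e\ge1/(2\,\vol)$. By Fact~\ref{fact:stream}, the expected number of draws of $e$ is $N(\rho_e\pm\omega n2^{-\ell})$. By~\eqref{eq:rho} and the choice of $\ell$, this is within a factor $1\pm\epsilon/10$ of $N\rho_e$. The ratio $\rho_e/\hat\rho_e$ and the rounding each contribute another such factor. The expected new weight of $e$ thus lies in $(1\pm\epsilon/3)w_e$, and
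\[
-\tfrac\epsilon3A\preceq\E M'-L\preceq\tfrac\epsilon3A .
\]

\emph{Concentration.} The draws are independent. By~\eqref{eq:rho}, each contributes to $(A^+)^{1/2}M'(A^+)^{1/2}$ a positive semidefinite matrix of norm at most
\[
(1+\epsilon/10)^2\frac{\tau_e}{N\rho_e}\le\frac{80}{N\ell}.
\]
Apply Fact~\ref{fact:chernoff} with $p=4/3$ and $t=\epsilon/2$. The sum deviates from its mean by more than $2\epsilon/3$ with probability at most $2n\exp(-\epsilon^2N\ell/720)\le2ne^{-\ell}$. This proves the matrix inequality. When $A=L$, note that all the matrices involved annihilate $\one$.

\emph{Cost.} The trees have at most $\omega n$ links in total. Each carries $\tO(\epsilon^{-2})$ bits of tokens and announcements. There are at most $N\omega n$ draws, and each causes $O(\omega)$ messages between its endpoints. A link lies in at most $\omega$ trees and touches at most $2\omega$ cells, so $\tO(n/\epsilon^2)$ rounds suffice. Finally, $n^{-O(1)}\le\rho_e\le2\omega$, so $O(\log n)$ bits suffice for the new weights.
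\end{proof}

The empty graph $H_0$ satisfies~\eqref{eq:inv}, because $D\preceq L+D\preceq3D$. If $H_k$ satisfies~\eqref{eq:inv} and $k<K$, the lemma with $\epsilon=\frac12$ shows that $H_{k+1}$ satisfies it at level $k+1$. At the last stage $A_{K+1}=L$, so the output is an $\epsilon$-sparsifier with $O(\epsilon^{-2}n\ell^3)$ links. Each $H_k$ has $O(n\ell^3)$ links, so the $\ell$ calls to Cover cost $O(n\ell^{14})$ messages and $\tO(n)$ rounds in total. Adding the calls to Draw and taking a union bound over the stages completes the proof.

\subsection{Proof of Theorem~\ref{thm:hier}}
Let $H$ be the $\frac12$-sparsifier of Section~\ref{sec:hier}, with weights $\tilde w$ and Laplacian $M$. It is connected and has $\tO(n)$ links. The cost bound follows from Theorem~\ref{thm:sparse} and Proposition~\ref{prop:cover}. The clusters are connected and nested by construction.

\emph{The cut.} Fix one run and one level $j$. The core of $a$ separates the endpoints of $e$ with probability $|\nabla_e\hat\phi_a|$ over the choice of $\theta_a$. At most $16s$ bumps of level $j$ change across a link, and the total weight of $H$ is at most $\vol$. Cauchy--Schwarz and part 2 of Proposition~\ref{prop:cover} give
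\[
\E_\theta\,\tilde w(E_j)\le\sum_{e\in H}\tilde w_e\sum_a|\nabla_e\hat\phi_a|\le\Big(16s\,\vol\cdot2\sum_aq_a\Big)^{1/2}.
\]
By~\eqref{eq:rank} and Markov's inequality, $\sum_aq_a\le4s\ell\mu_j\vol$ with probability at least $\frac34$. A second use of Markov's inequality, over the thresholds, shows that a run has
\[
\tilde w(E_j)\le46s\sqrt{\ell\mu_j}\,\vol
\]
with probability at least $\frac12$. The best of $\ell$ runs fails this bound with probability at most $2^{-\ell}$. Therefore, with high probability, for all $j$,
\[
\cut(\cC_j)=\frac12\sum_{C\in\cC_j}\one_C^TL\one_C\le\sum_{C\in\cC_j}\one_C^TM\one_C\le2\sum_{i\ge j}\tilde w(E_i)=O(\ell^{5/2}2^{-j/2})\,\vol .
\]
This is~\eqref{eq:cut}. For $j=K$ the bound is less than one, so $\cC_K=\{V\}$.

\emph{The variance.} A single cell may straddle a bottleneck, so we cannot bound the variance cell by cell. Instead we bound it in expectation in many independent ways, and then use the following lemma. It needs no bound on the norms of the random matrices.

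\begin{lem}\label{lem:amp}
Let $Y_1,\dots,Y_{24\ell}$ be independent random positive semidefinite matrices of dimension at most $n$, with $\E Y_i\preceq I$. With probability at least $1-2ne^{-\ell}$, every matrix $Y$ with $0\preceq Y\preceq Y_i$ for all $i$ satisfies $Y\preceq3I$.
\end{lem}
\begin{proof}
The function $\psi(y)=1-(1+y)^{-1}$ is operator monotone on $[0,\infty)$, and $0\le\psi(y)\le\min\{1,(1+y)/4\}$. Hence $\sum_i\E\psi(Y_i)\preceq12\ell I$. By Fact~\ref{fact:chernoff} with $r=1$ and $t=\frac12$, we have $\sum_i\psi(Y_i)\preceq18\ell I$ with the stated probability. On that event $\psi(Y)\preceq\frac34I$, which means $Y\preceq3I$.
\end{proof}

Fix a run and a level $j$. Before the ranks are drawn, divide the $s$ candidates of each node among $24\ell$ groups, with $8\ell$ in each. For group $i$, define the quadratic form
\[
X_i(u)=\sum_{a\text{ in group }i}\ \sum_{x:\,g_a(x)\ge1/2}d_x\big(u(x)-u(\alpha(a))\big)^2 .
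\]
These forms are independent, since each depends only on the ranks in its group. By~\eqref{eq:rank} and the symmetry of $DP_j$,
\[
\E X_i(u)\le32\ell\sum_{x,\alpha}d_xP_j(x,\alpha)(u(x)-u(\alpha))^2
=64\ell\,u^TD(I-P_j)u\le\frac{64\ell}{\mu_j}u^TMu .
\]
The last step is the inequality $\lambda/(\lambda+\mu_j)\le\lambda/\mu_j$ for the eigenvalues of $D^{-1/2}MD^{-1/2}$.

Next we show that each group covers every node. If $h_{j,\alpha}(x)\ge2^{1-\ell}$, then the smallest rank that makes $g_a(x)\ge2$ is at most $\ell$, and it has probability at least $h_{j,\alpha}(x)/4$. Summed over such $\alpha$, these probabilities total at least $(1-2n2^{-\ell})/4\ge\frac15$. So a group lacks a candidate with $g_a(x)\ge2$ with probability at most $e^{-8\ell/5}$. With high probability, this happens for no run, level, group or node.

Now consider the run kept at level $j$, a cluster $C\in\cC_j$ and a group $i$. Pick $x\in C$ and a candidate $a$ in the group with $g_a(x)\ge2$. Then $\hat\phi_a(x)=1$, so $x$ lies in the core of $a$. All links of $H$ that leave this core were removed. Hence $C$ is contained in the core, and so in $\{g_a\ge\frac12\}$. Using $t=u(\alpha(a))$ for this cluster in the definition of the variance, we get
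\[
\Var_{\cC_j}(u)\le X_i(u)\qquad\text{for all }u\text{ and all }i .
\]
All these forms are invariant under adding constants to $u$. Restrict them to $\one^\perp$, and choose coordinates in which $64\ell M/\mu_j$ is the identity. Lemma~\ref{lem:amp}, with a union bound over runs and levels, gives
\[
\Var_{\cC_j}(u)\le192\ell\,2^ju^TMu\le288\ell\,2^ju^TLu
\]
for all $u$. This proves~\eqref{eq:var}.

\subsection{Proof of Theorem~\ref{thm:solve}}
Construct an $(\epsilon/8)$-sparsifier $H$ with Laplacian $M$, a spanning tree of $H$, and the cells of Cover$(H,K)$. The least nonzero eigenvalue $\tilde\lambda$ of $Mu=\lambda Du$ is at least $\mu_K/2$. Proposition~\ref{prop:cover} thus gives
\[
\tfrac\ell3\,b^TM^+b\le b^TF_Kb\le4\omega\,b^TM^+b\qquad(b\perp\one).
\]
The iteration $f\leftarrow f+F_K(b-Mf)/(4\omega)$ therefore contracts the $M$-seminorm of the error by $1-\ell/(12\omega)$. With rounding treated as before, $\tO(n/\epsilon^2)$ messages and $\tO(n)$ rounds solve $Mf=b$ to any fixed inverse-polynomial accuracy. Since $\|M^+b-L^+b\|_L\le\frac{\epsilon/8}{1-\epsilon/8}\|L^+b\|_L$, part 1 follows.

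For part 2 we use inverse iteration. Each step solves $Mu'=Du$, subtracts the $d$-weighted mean of $u'$, and rescales, using the spanning tree. Start from independent uniform entries in $\{1,\dots,2^\ell\}$, with their $d$-weighted mean subtracted. An eigenvector $z$ for $\tilde\lambda$ with $z^TDz=1$ has an entry with $d_x|z(x)|\ge n^{-1/2}$. Conditioning on all other random entries shows that $|z^TDu|\ge n^{-1/2}/2$ with probability at least $1-2^{-\ell}$. The normalized start vector thus has a component $\beta\ge n^{-O(1)}$ along $z$.

After $t$ exact steps, the components with eigenvalue above $(1+\epsilon/4)\tilde\lambda$ have relative $D$-norm at most $(1+\epsilon/4)^{-t}/\beta$. A relative error $\xi\le1/t$ in each step adds at most $2t\xi/\beta$. With $t=O(\ell/\epsilon)$, both terms can be made smaller than any fixed inverse power of $n$. As the nonzero eigenvalues lie in $[n^{-O(1)},4]$, the result satisfies $u^TMu\le(1+\epsilon/2)\tilde\lambda\,u^TDu$. Hence
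\[
\frac{u^TLu}{u^TDu}\le\Big(1+\frac\epsilon2\Big)\frac{1+\epsilon/8}{1-\epsilon/8}\lambda_2\le(1+\epsilon)\lambda_2 .
\]
The final mean can be subtracted exactly, as a rational number with $O(\log n)$ bits. The $t$ solves cost $\tO(n/\epsilon^3)$ messages and $\tO(n/\epsilon)$ rounds.

\subsection{Is the square root in~\eqref{eq:cut} necessary?}
It is, already on a path with unit weights. Suppose that a partition into intervals satisfies $\Var_{\cC}(u)\le\Lambda u^TLu$ for all $u$, where $\Lambda\ge1$. For an interval of $r\ge2$ nodes, let $u$ have slope one on it and be constant on either side. Then $u^TLu=r-1$ and $\Var_{\cC}(u)\ge r(r^2-1)/12$, so $r\le\sqrt{12\Lambda}$. At least $n/\sqrt{12\Lambda}-1$ links are cut. The tradeoff between~\eqref{eq:cut} and~\eqref{eq:var} is therefore the best possible in the worst case, up to logarithmic factors.

\section{Practical Considerations}\label{sec:prac}
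\textbf{Must nodes know their neighbors' identifiers?} For Theorem~\ref{thm:sparse}, yes. Without this knowledge, broadcast needs $\Omega(|E|)$ messages in the worst case, even with randomization~\cite{agpv,kutten}, whereas a known sparsifier allows broadcast with $\tO(n)$. Multiscale gossip makes a similar assumption, namely that nodes know their neighbors' coordinates. Our algorithm does not use coordinates.

\textbf{Do representatives become overloaded?} A node belongs to $O(\log^3n)$ cells at a time, and no link carries more than $\tO(\epsilon^{-2})$ messages during Algorithm~\ref{alg:sparse}. A node with many sampled links can still be heavily loaded. The analysis does not cover lost messages or failed nodes.

\textbf{Is the hierarchy the one produced by recursive spectral bisection?} No. Its guarantees are~\eqref{eq:cut} and~\eqref{eq:var}, which refer to the Laplacian of the whole network. We do not claim that each cluster mixes quickly as an induced subgraph. A node also does not learn the cluster labels of all its neighbors in $G$.

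\textbf{How large are the hidden factors?} Our bound for building the cells is $O(n\log^{14}n)$, mostly because of the number of colors. We have not optimized it and report no simulations. As analyzed, the algorithm establishes a scaling law and is not competitive at realistic network sizes.

\section{Discussion and Future Work}\label{sec:disc}
In reliable synchronous networks whose nodes know their neighbors, neither density nor slow mixing prevents spectral sparsification and hierarchical spectral clustering at a cost nearly linear in the number of nodes. One family of cells serves three purposes. It preconditions the systems that define the next level, it tells the network which links to keep, and its level sets form the clusters.

Several questions remain. The question of~\cite{tr} in its literal form, with $O(n)$ messages, is still open. We do not know whether the factor $\epsilon^{-2}$ is needed for solving Laplacian systems on dense networks. Our round bound is nearly linear in $n$, and it would be useful to know how many extra messages are needed to approach the diameter. Finally, repairing the cells after a failure may be much cheaper than rebuilding them.

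\appendices
\section{Proof of Lemma~\ref{lem:noise}}
Work in the extended graph, with $g=\nu=0$ at the ground node. Let $\Delta(t,v)=\Psi(t+v)-\Psi(t)$. On a link $\{x,y\}$ with $g(x)\ge g(y)$, the change of $\Psi(g+\nu)-\Psi(g)$ is $T_1+T_2$, where
\begin{align*}
T_1&=\Delta(g(x),\nu(x))-\Delta(g(y),\nu(x)),\\
T_2&=\Psi(g(y)+\nu(x))-\Psi(g(y)+\nu(y)).
\end{align*}
\begin{itemize}
\item $T_1$: Let $\Phi(0)=0$, and let $\Phi'$ be the indicator of $[1-\delta,1]\cup[2-\delta,2]$. For $0\le v\le\delta$ we have $|\partial_t\Delta(t,v)|\le\Phi'(t)$ almost everywhere. Thus $|T_1|\le\Phi(g(x))-\Phi(g(y))$, and Lemma~\ref{lem:flux} gives $\sum_e\tilde w_eT_1^2\le2\delta q$.

\item $T_2$: This term vanishes unless $g\ge\frac12$ at both endpoints, and $|T_2|\le|\nabla_e\nu|$ always. We use a Caccioppoli-type estimate. Put $\chi=\min\{1,2g\}$ and $\vartheta=\delta-\nu$ on the extended graph, so that $0\le\vartheta\le\delta$ and $\vartheta=\delta$ at the ground node. Expanding both sides verifies that
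\[
(\nabla_e(\chi\vartheta))^2=\nabla_e\vartheta\,\nabla_e(\chi^2\vartheta)+\vartheta(x)\vartheta(y)(\nabla_e\chi)^2 .
\]
The weighted sum of the first terms is $-(\chi^2\vartheta)^TB_j\nu\le0$. By Lemma~\ref{lem:flux}, it follows that $\En_j(\chi\vartheta)\le\delta^2\En_j(\chi)\le2\delta^2q$. On links with $g\ge\frac12$ at both endpoints, $\nabla_e(\chi\vartheta)=-\nabla_e\nu$. Hence $\sum_e\tilde w_eT_2^2\le2\delta^2q$.
\end{itemize}
Altogether the energy is at most $4\delta q+4\delta^2q\le6\delta q$.

\begin{thebibliography}{99}
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{tr} K.~I. Tsianos and M.~G. Rabbat, ``Multiscale gossip for efficient decentralized averaging in wireless packet networks,'' arXiv:1011.2235, 2010.
\bibitem{ss} D.~A. Spielman and N.~Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, 2011.
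\bibitem{st} D.~A. Spielman and S.-H. Teng, ``Spectral sparsification of graphs,'' \emph{SIAM J. Comput.}, 2011.
\bibitem{kvv} R.~Kannan, S.~Vempala, and A.~Vetta, ``On clusterings: Good, bad and spectral,'' \emph{J. ACM}, 2004.
\bibitem{km} D.~Kempe and F.~McSherry, ``A decentralized algorithm for spectral analysis,'' \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{sahai} T.~Sahai, A.~Speranzon, and A.~Banaszuk, ``Hearing the clusters in a graph: A distributed algorithm,'' arXiv:0911.4729, 2009.
\bibitem{sz} H.~Sun and L.~Zanetti, ``Distributed graph clustering and sparsification,'' arXiv:1711.01262, 2017.
\bibitem{forster} S.~Forster, G.~Goranci, Y.~P. Liu, R.~Peng, X.~Sun, and M.~Ye, ``Minor sparsifiers and the distributed Laplacian paradigm,'' in \emph{Proc. FOCS}, 2021.
\bibitem{anag} I.~Anagnostides, C.~Lenzen, B.~Haeupler, G.~Zuzic, and T.~Gouleakis, ``Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts,'' arXiv:2109.05151, 2021.
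\bibitem{kx} I.~Koutis and S.~C. Xu, ``Simple parallel and distributed algorithms for spectral graph sparsification,'' \emph{ACM Trans. Parallel Comput.}, 2016.
\bibitem{kkt} V.~King, S.~Kutten, and M.~Thorup, ``Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication,'' in \emph{Proc. PODC}, 2015.
\bibitem{gp} R.~Gmyr and G.~Pandurangan, ``Time-message trade-offs in distributed algorithms,'' in \emph{Proc. DISC}, 2018.
\bibitem{ikm} T.~Izumi, N.~Kitamura, and T.~Masuzawa, ``Beating quadratic time--message trade-off in distributed minimum spanning tree construction,'' arXiv:2608.30299, 2026.
\bibitem{agm} K.~J. Ahn, S.~Guha, and A.~McGregor, ``Analyzing graph structure via linear measurements,'' in \emph{Proc. SODA}, 2012.
\bibitem{klmms} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford, ``Single pass spectral sparsification in dynamic streams,'' in \emph{Proc. FOCS}, 2014.
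\bibitem{kap20} M.~Kapralov, A.~Mousavifar, C.~Musco, C.~Musco, N.~Nouri, A.~Sidford, and J.~Tardos, ``Fast and space efficient spectral sparsification in dynamic streams,'' in \emph{Proc. SODA}, 2020.
\bibitem{lmp} M.~Li, G.~L. Miller, and R.~Peng, ``Iterative row sampling,'' in \emph{Proc. FOCS}, 2013.
\bibitem{bpx} J.~H. Bramble, J.~E. Pasciak, and J.~Xu, ``Parallel multilevel preconditioners,'' \emph{Math. Comp.}, 1990.
\bibitem{acl} R.~Andersen, F.~Chung, and K.~Lang, ``Local graph partitioning using PageRank vectors,'' in \emph{Proc. FOCS}, 2006.
\bibitem{ako} A.~Andoni, R.~Krauthgamer, and K.~Onak, ``Streaming algorithms via precision sampling,'' in \emph{Proc. FOCS}, 2011.
\bibitem{cm} G.~Cormode and S.~Muthukrishnan, ``An improved data stream summary: The count-min sketch and its applications,'' \emph{J. Algorithms}, 2005.
\bibitem{ams} N.~Alon, Y.~Matias, and M.~Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{J. Comput. Syst. Sci.}, 1999.
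\bibitem{jw} R.~Jayaram and D.~P. Woodruff, ``Perfect $L_p$ sampling in a data stream,'' \emph{SIAM J. Comput.}, 2021.
\bibitem{ghs} R.~G. Gallager, P.~A. Humblet, and P.~M. Spira, ``A distributed algorithm for minimum-weight spanning trees,'' \emph{ACM Trans. Program. Lang. Syst.}, 1983.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{agpv} B.~Awerbuch, O.~Goldreich, D.~Peleg, and R.~Vainish, ``A trade-off between information and communication in broadcast protocols,'' \emph{J. ACM}, 1990.
\bibitem{kutten} S.~Kutten, G.~Pandurangan, D.~Peleg, P.~Robinson, and A.~Trehan, ``On the complexity of universal leader election,'' \emph{J. ACM}, 2015.
\end{thebibliography}
\end{document}
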